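\documentclass[a4paper,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tvert}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
  \vert\kern-0.25ex\vert\kern-0.25ex\vert}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An elementary proof of the sample complexity bound for tomography of parametrized quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum state that depends sparsely on a parameter can be reconstructed from tomography at a few random parameter values.
Schreiber, Eisert and Meyer state a guarantee for this task with $O(sK^2\log s\log D)$ values, where $s$ is the sparsity, $D$ the number of basis functions and $K$ their uniform bound.
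Its difficult part is a restricted isometry estimate, which they import from compressed sensing.
In this work, we prove the whole theorem from first principles, including the restricted isometry statement and the printed constants.
The main step is the observation that every random probability vector is a mixture of well-concentrated ones, at an information cost whose integral over all scales is at most the logarithm of the dimension.
This follows from the first-order condition of a maximum likelihood problem.
It replaces the nets, the chaining and the descent algorithms of earlier restricted isometry proofs.
\end{abstract}

\maketitle

Many quantum states of interest come in families indexed by time or by control parameters.
Schreiber, Eisert and Meyer~\cite{SEM} reconstruct such a family by running a tomography scheme at random parameter values and fitting $s$ out of $D$ basis functions by least squares.
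Their main result, Theorem~12 of Ref.~\cite{SEM}, makes two assertions: the reconstruction is accurate, and the measurement matrix has the \emph{restricted isometry property} (RIP) of order $3s$.

Both assertions are derived there from a quoted RIP estimate, Corollary~8, which carries nearly all of the difficulty.
That corollary is attributed to Rauhut~\cite[Theorem~8.4]{Rauhut}, whose hypothesis contains more logarithmic factors.
Moreover, the number of parameter values has a factor $\ln(300s)$ in the theorem of Ref.~\cite{SEM}, but its square in the algorithm.
A complete proof therefore has to supply an RIP estimate with a single logarithm of the sparsity.

In this work, we give a short, self-contained proof for the smaller of the two counts, and hence for both.
Its key ingredient is a \emph{mixture lemma}.
Given a random probability vector $p$ and a scale $\tau$, the lemma provides a second vector $q$ such that, conditionally on $q$, the vector $p$ concentrates like the empirical distribution of $1/\tau$ draws from $q$.
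We apply it to a vector that witnesses a failure of the RIP and integrate over the scale.
Apart from the inequalities of Jensen and Chebyshev, the only probabilistic result that the proof quotes is Bernstein's inequality for scalar random variables.

The RIP of randomly sampled orthonormal systems has been studied at length.
Rudelson and Vershynin~\cite{RV} used chaining together with Maurey's empirical method, in which a coefficient vector is read as a probability distribution.
Bourgain~\cite{Bourgain} and Haviv and Regev~\cite{HR} treated each amplitude level of the signal separately.
The latter obtained $O(s\log^2 s\log D)$ rows, and Ref.~\cite{BDJR} gives $O(sK^2\log^2(sK^2)\log D)$ rows for general systems bounded by $K$.
The closest work, and the only earlier proof with a single sparsity logarithm that we know, is due to Burstein, Iosevich and Krause~\cite{BIK}.
For square orthogonal transforms with unimodular entries, they obtain $O(s\log(2s)\log(2eD/s))$ rows at any fixed distortion, matching the lower bound of Ref.~\cite{Blasiok} where it applies.
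The idea that one entropy budget pays for all amplitude levels is theirs, and like them we compare two independent samples.
They realize this idea by running a mirror descent predictor through a geometric grid of levels, recording its mistakes, decoding approximations from the records and counting the records.
The mixture lemma makes these four steps unnecessary.
It also covers arbitrary bounded orthonormal systems without a factor $\log K$, as the theorem of Ref.~\cite{SEM} requires.

Our tools have precedents as well.
The optimality condition in the mixture lemma is classical for mixture likelihoods~\cite{Lindsay} and in rate-distortion theory~\cite{Blahut}.
Decompositions of a measure into concentrated parts at a small information cost appear in Ref.~\cite{Austin}, and penalized minimization across scales in Ref.~\cite{vanHandel}.
Mutual information has been used to control adaptively chosen functions~\cite{XR,SZ}, and rate-distortion integrals to control suprema of random processes~\cite{Liu}.
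The use of a second sample goes back to Vapnik and Chervonenkis~\cite{VC}.

Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:mixture} proves the mixture lemma.
Section~\ref{sec:rip} deduces the RIP.
The theorem is stated and proved in Section~\ref{sec:tomography}, and Sections~\ref{sec:future} and~\ref{sec:conclusions} close with questions and a summary.

\section{Parametrized quantum states}\label{sec:setting}

We use the definitions of Ref.~\cite{SEM}.
Let $\{\varphi_k\}_{k\in\Lambda}$, with $|\Lambda|=D$, be complex functions that are orthonormal with respect to a probability measure $\mu$ and satisfy $\norm{\varphi_k}_\infty\le K$.
In particular, $K\ge1$.
The parametrized state is
\begin{align}
  \rho(x)=\sum_{k\in\Lambda}\alpha_k\varphi_k(x),
\end{align}
with operator coefficients $\alpha_k$.
For a set $\calO$ of observables, errors are measured by
\begin{align}
  \norm{X}_{\calO}=\sup_{O\in\calO}|\Tr[OX]|,
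  \qquad
  \tvert{X(\cdot)}_{\calO,2}=\sup_{O\in\calO}\norm{\Tr[OX(\cdot)]}_{L^2(\mu)}.
\end{align}
A \emph{tomographic procedure} turns $T(\epsilon,\delta,n)$ copies of a state $\rho$ of $n$ systems into an estimate $\hat\rho$ such that $\norm{\rho-\hat\rho}_{\calO}\le\epsilon$ with probability at least $1-\delta$.

Fix $S\subseteq\Lambda$ with $|S|=s\ge1$, and write $\bar S=\Lambda\setminus S$.
For $r=1,2$, the state is \emph{$\gamma_{\ell^r}$-sparse with respect to $S$} if
\begin{align}
  \sup_{O\in\calO}\Big(\sum_{k\in\bar S}|\Tr[O\alpha_k]|^r\Big)^{1/r}\le\gamma_{\ell^r}.
\end{align}

Throughout, $0<\Delta\le1$, $0<\delta<1$, and $M$ is any integer with
\begin{align}\label{eq:M}
  M\ge\frac{sK^2}{\Delta^2}\Big(103\,140\,L\ln(4D)+2\,736\ln\frac2\delta\Big),
  \qquad L\coloneqq\ln(300s).
\end{align}
We draw $x_1,\dots,x_M$ independently from $\mu$ and set $A_{ik}=\varphi_k(x_i)$ and $G=A^\dagger A/M$.
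The restricted isometry constant $\Delta_{3s}(A/\sqrt M)$ is the maximum of $|v^\dagger Gv-1|$ over all unit vectors $v\in\mathbb{C}^D$ that are $3s$-sparse, that is, have at most $3s$ nonzero entries.

\section{Mixtures of concentrated probability vectors}\label{sec:mixture}

If $p$ is the empirical distribution of $1/\tau$ independent draws from a fixed distribution $q$, then $\E\, e^{\langle h,p\rangle/\tau}=(\sum_jq_je^{h_j})^{1/\tau}$.
We show that an arbitrary random $p$ obeys the same upper bound once a little information about it has been revealed.
Entropies and mutual information are measured in nats.

\begin{lemma}[Mixture lemma]\label{lem:mixture}
Let $p$ be a random probability vector in $\mathbb{R}^d$ with finitely many values.
For every $\tau>0$, it can be coupled to a random probability vector $q$ with finitely many values such that
\begin{align}\label{eq:mgf}
  \E\big[e^{\langle h,p\rangle/\tau}\,\big|\,q\big]\le\Big(\sum_jq_je^{h_j}\Big)^{1/\tau}
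  \qquad\text{for all }h\in\mathbb{R}^d.
\end{align}
The mutual information $I_\tau$ between $p$ and $q$ is nonincreasing in $\tau$ and satisfies $\int_0^\infty I_\tau\,\mathrm{d}\tau\le\ln d$.
\end{lemma}

\begin{proof}
For a probability vector $q$, let $W_q(p)=\prod_jq_j^{p_j}$, with $0^0=1$.
Among all finite convex combinations $Z=\sum_q\pi_qW_q^{1/\tau}$, choose one that maximizes $\E\ln Z(p)$.
A maximizer exists because these functions, restricted to the values of $p$, form the convex hull of a compact set in a finite-dimensional space.
Put $V(\tau)=-\tau\,\E\ln Z(p)$.
We always have $W_q\le1$, and $W_q=1/d$ for uniform $q$.
Hence $0\le V(\tau)\le\ln d$, and $Z(p)>0$.

Differentiating $\E\ln Z$ along the segment from $Z$ to any $W_{q'}^{1/\tau}$ gives
\begin{align}\label{eq:optimal}
  \E\big[W_{q'}(p)^{1/\tau}/Z(p)\big]\le1.
\end{align}
The $\pi$-average of the left side is $1$, so equality holds whenever $\pi_{q'}>0$.
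Given $p$, draw $q$ with probability $\pi_qR$, where $R=W_q(p)^{1/\tau}/Z(p)$.
Then $q$ has law $\pi$, and conditioning on $q$ multiplies the law of $p$ by $R$.
For $q'_j=q_je^{h_j}/\sum_lq_le^{h_l}$, we have $W_{q'}(p)=W_q(p)\,e^{\langle h,p\rangle}/\sum_lq_le^{h_l}$.
With this choice, \eqref{eq:optimal} is exactly \eqref{eq:mgf}.

Next, $I_\tau=\E\ln R$, so that $V(\tau)=\tau I_\tau-\E\ln W_q(p)$.
At any other scale $\tau'$, the same weights $\pi$ give the admissible combination $\E[W_q(p)^{1/\tau'}/R\mid p]$.
Jensen's inequality therefore yields
\begin{align}
  V(\tau')\le-\tau'\,\E\ln\big(W_q(p)^{1/\tau'}/R\big)=V(\tau)+(\tau'-\tau)I_\tau.
\end{align}
Thus $V$ is concave and $I_\tau$ is a supergradient at $\tau$.
It follows that $I_\tau$ is nonincreasing and that its integral is $V(\infty)-V(0^+)\le\ln d$.
\end{proof}

\section{Restricted isometries from orthonormal function bases}\label{sec:rip}

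We begin with an entrywise bound on $G$.
It settles the RIP for small $s$ or $D$, and it will later control the effect of the coefficients outside $S$.

\begin{lemma}[Entries of the Gram matrix]\label{lem:gram}
The event $\calE$ that all entries of $G-\mathbb{I}$ have modulus at most $\Delta/(24\sqrt s)$ has probability at least $1-\delta/8$.
\end{lemma}

\begin{proof}
The real part of an entry of $G-\mathbb{I}$ is the mean of $M$ independent centered variables whose modulus and variance are at most $K^2$, and so is the imaginary part.
By Bernstein's inequality~\cite[Chapter~7]{FR}, such a mean exceeds $u$ in modulus with probability at most $2\exp(-Mu^2/[2K^2(1+u/3)])$.
Take $u=\Delta/(24\sqrt{2s})$.
By the union bound and \eqref{eq:M}, the event $\calE$ fails with probability at most $4D^2\exp(-M\Delta^2/(2400sK^2))\le\delta/8$.
\end{proof}

\subsection*{A single row}

To split a square into amplitude levels $t\in(0,1]$, we use the $3$-Lipschitz ramps $\psi_t(u)=3\min\{(u-t)_+,2t\}$.
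The value $\psi_t(u)$ is $6t$ for $t\le u/3$, is $3(u-t)$ for $u/3\le t\le u$, and is zero for $t\ge u$.
For $0\le u\le1$, this gives
\begin{align}\label{eq:ramp}
  \int_0^1\psi_t(u)\,\mathrm{d}t=u^2,
  \qquad
  \int_0^1\frac{\psi_t(u)^2}{t}\,\mathrm{d}t=(9\ln3-6)u^2\le4u^2.
\end{align}
At a scale $\tau$ of order $t^2/L$, the vector $q$ nearly determines level $t$ of every bounded linear function of $p$.

\begin{lemma}[Prediction of one level]\label{lem:row}
Let $s\ge17$ and $0<t\le1$, and let $p,q$ be as in Lemma~\ref{lem:mixture} with $\tau=t^2/(196L)$.
For $z\in\mathbb{C}^d$ with all $|z_j|\le1$, put $f=\sum_jp_jz_j$ and $w=\sum_jq_j|z_j|^2$.
Then $\psi=\psi_t(|f|)$ and $\bar\psi=\E[\psi\mid q]$ satisfy
\begin{align}
  \E|\psi-\bar\psi|\le\frac{t}{13}\,\bbP\Big[|f|>\frac{5t}{7}\Big]+\frac{t\,\E w}{1500s}.
\end{align}
\end{lemma}

\begin{proof}
We prove the bound conditionally on $q$, and all expectations below are conditional.
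Note that $L\ge8.5$ and $w\le1$.
Let $g=\sum_jq_jz_j$ and $Y=7(f-g)/t$.
For $\xi\in\mathbb{C}$, apply \eqref{eq:mgf} with $h_j=(t/7)\re(\xi z_j)$.
Since $(t/7)^2/\tau=4L$ and $u\le e^{u-1}$, we get
\begin{align}\label{eq:Y}
  \E\, e^{4L\re(\xi Y)}\le\exp\Big(\frac1\tau\sum_jq_j(e^{h_j}-1-h_j)\Big).
\end{align}

Suppose first that $|g|>6t/7$.
Expand \eqref{eq:Y} at $\xi=0$.
The first order gives $\E Y=0$.
The second order, added over the real and imaginary directions, gives $\E|Y|^2\le w/(4L)\le1/34$.
By Chebyshev's inequality, $\bbP[|f|>5t/7]\ge\bbP[|Y|\le1]\ge33/34$.
Since the mean minimizes the mean square deviation and $\psi_t$ is $3$-Lipschitz,
\begin{align}
  \E|\psi-\bar\psi|\le\big(\E|\psi-\psi_t(|g|)|^2\big)^{1/2}
  \le\frac{3t}{7\sqrt{34}}\le\frac{t}{13}\cdot\frac{33}{34},
\end{align}
which proves the claim in this case.

Suppose now that $|g|\le6t/7$, so that $0\le\psi\le(3t/7)(|Y|-1)_+$.
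We have $e^h-1-h\le0.6h^2$ for $|h|\le1/7$.
For $|\xi|=1$, the right side of \eqref{eq:Y} is therefore at most $e^{2.4Lw}$, which is at most $1+we^{2.4L}$ by convexity in $w$.
The sixth roots of unity $\omega$ sum to zero, and one of them has $\re(\omega Y)\ge(\sqrt3/2)|Y|\ge0.85|Y|$.
Using $e^u\ge1+u$ in both steps, we find
\begin{align}
  \sum_{\omega^6=1}\big(e^{4L\re(\omega Y)}-1\big)
  \ge\max\{0,\,e^{3.4L|Y|}-6\}
  \ge3.4L\,e^{3.4L}(|Y|-1)_+.
\end{align}
Taking expectations and recalling that $e^L=300s$ gives
\begin{equation*}
  \E|\psi-\bar\psi|\le2\,\E\psi\le\frac{6t}{7}\cdot\frac{6we^{-L}}{3.4L}\le\frac{tw}{1500s}.\qedhere
\end{equation*}
\end{proof}

\subsection*{Comparing two samples}

We now sum over the rows and integrate over the levels.
The factor $w$ in Lemma~\ref{lem:row} lets us bound the sum of the error terms by a column norm instead of the number of rows.
This is what keeps $K$ out of the logarithm.

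\begin{lemma}[Random exchange of rows]\label{lem:swap}
Let $s\ge17$ and $D\ge50$.
Fix a $2M\times D$ matrix $(a_{ik})$ with $|a_{ik}|\le K$ and $\sum_i|a_{ik}|^2\le3M$ for all $k$.
Draw independent uniform signs $\sigma_1,\dots,\sigma_M$, set $\sigma_{i+M}=-\sigma_i$, and let $A_\pm$ consist of the rows with $\sigma_i=\pm1$.
Then the probability $\beta$ that some $3s$-sparse unit vector $v$ satisfies
\begin{align}\label{eq:bad}
  \norm{A_+v}_2^2>\tfrac43\norm{A_-v}_2^2+0.15M
\end{align}
is at most $\delta/32$.
\end{lemma}

\begin{proof}
Assume $\beta>0$.
From now on, let $\sigma$ be uniform on the sign patterns for which such a $v$ exists, and fix one $v=v(\sigma)$ for each of them.
The vector $v/(2\sqrt s)$ has $\ell^1$ norm at most $\sqrt3/2$, the inradius of the hexagon spanned by the sixth roots of unity.
It is therefore a convex combination of the $d=6D$ vectors $\omega e_k$, where $\omega^6=1$ and $e_k$ is a standard basis vector.
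Fix weights $p=p(\sigma)$ for this combination, indexed by $j=(k,\omega)$, and define
\begin{align}
  z_{ij}=\frac{\omega a_{ik}}{K},\qquad
  f_i=\sum_jp_jz_{ij}=\frac{\sum_ka_{ik}v_k}{2K\sqrt s},\qquad
  m=\frac{M}{4sK^2}.
\end{align}
Then $|z_{ij}|\le1$, $|f_i|\le1$ and $\sum_i|z_{ij}|^2\le12sm$.
Inequality \eqref{eq:bad} rearranges to
\begin{align}\label{eq:lower}
  \sum_i\sigma_i|f_i|^2>\frac17\sum_i|f_i|^2+\frac{9m}{70}.
\end{align}

Fix $t\in(0,1]$.
Draw $q$ as in Lemma~\ref{lem:mixture} with $\tau=t^2/(196L)$, depending on $\sigma$ only through $p$.
Write $\psi_i=\psi_t(|f_i|)$ and $\bar\psi_i=\E[\psi_i\mid q]$.
Let $\nu$ be the law under which $q$ keeps its distribution, while $\sigma$ is independent of $q$ and uniform on all $2^M$ patterns.
The actual law of $(\sigma,q)$ has relative entropy $I_\tau+\ln(1/\beta)$ with respect to $\nu$.
By Jensen's inequality, every real function $F(\sigma,q)$ thus satisfies
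\begin{align}
  \E F\le I_\tau+\ln(1/\beta)+\ln\E_\nu\, e^F.
\end{align}
Take $F=\sum_i(\sigma_ib_i-b_i^2/2)$ with $b_i=\bar\psi_i/(30t)$, a nonnegative function of $q$.
Then $\E_\nu\, e^F\le1$, because $\cosh(b_i-b_{i+M})\le e^{(b_i^2+b_{i+M}^2)/2}$.
Together with $\E\bar\psi_i^2\le\E\psi_i^2$, this gives
\begin{align}
  \E\sum_i\sigma_i\bar\psi_i\le\E\sum_i\frac{\psi_i^2}{60t}+30t\Big(I_\tau+\ln\frac1\beta\Big).
\end{align}
Now apply Lemma~\ref{lem:row} to each row.
The corresponding weights $w$ sum to at most $12sm$, so
\begin{align}
  \E\sum_i\sigma_i\psi_i\le
  \sum_i\Big(\frac{\E\psi_i^2}{60t}+\frac{t}{13}\,\bbP\Big[|f_i|>\frac{5t}{7}\Big]\Big)
  +\frac{tm}{125}+30t\Big(I_\tau+\ln\frac1\beta\Big).
\end{align}

Here $q$ enters only through the monotone function $I_\tau$, and we may integrate over $t\in(0,1]$.
We use \eqref{eq:ramp}, the identity $\int_0^{7u/5}t\,\mathrm{d}t=49u^2/50$, and the bound $\int_0^1tI_\tau\,\mathrm{d}t\le98L\ln(6D)$ from Lemma~\ref{lem:mixture}.
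The result is
\begin{align}
  \E\sum_i\sigma_i|f_i|^2\le\Big(\frac1{15}+\frac{49}{650}\Big)\E\sum_i|f_i|^2
  +\frac{m}{250}+2940L\ln(6D)+15\ln\frac1\beta.
\end{align}
The bracket is smaller than $1/7$.
Comparing with \eqref{eq:lower} and then inserting \eqref{eq:M}, we obtain
\begin{align}
  2940L\ln(6D)+15\ln\frac1\beta\ \ge\ 0.124\,m\ \ge\ 3197L\ln(4D)+84\ln\frac2\delta.
\end{align}
For $D\ge50$, we have $\ln(6D)\le1.08\ln(4D)$, and $2940\cdot1.08<3197$.
Hence $\beta\le(\delta/2)^5\le\delta/32$.
\end{proof}

The usual argument with a second sample turns this into the RIP.

\begin{lemma}[Restricted isometry property]\label{lem:rip}
With probability at least $1-\delta/4$, the event $\calE$ holds and $\Delta_{3s}(A/\sqrt M)\le1/2$.
\end{lemma}

\begin{proof}
Let $\theta$ be the probability that $\calE$ holds but $\Delta_{3s}(A/\sqrt M)>1/2$.
By Lemma~\ref{lem:gram}, it suffices to show that $\theta\le\delta/8$.
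On $\calE$, every $3s$-sparse unit vector satisfies
\begin{align}
  |v^\dagger Gv-1|\le\frac{\norm{v}_1^2}{24\sqrt s}\le\frac{\min\{3s,D\}}{24\sqrt s}.
\end{align}
Thus $\theta=0$ unless $s\ge17$ and $D\ge50$, which we now assume.

Let $A'$ be an independent copy of $A$.
Fix an outcome of $A$ in the event defining $\theta$, and a $3s$-sparse unit vector $v$ with $\norm{Av}_2^2/M\notin[1/2,3/2]$.
The variable $\norm{A'v}_2^2/M$ has mean $1$ and variance at most $3sK^2/M$.
By Chebyshev's inequality and \eqref{eq:M}, it lies in $[0.99,1.01]$ with probability at least $3/4$.
With probability at least $1/2$, this happens and $A'$ also satisfies $\calE$.
In that case, the $2M\times D$ matrix obtained by stacking $A$ and $A'$ meets the hypothesis of Lemma~\ref{lem:swap}.
Moreover, \eqref{eq:bad} holds with $(A_+,A_-)$ equal to $(A,A')$ or $(A',A)$, because $1.5>\frac43\cdot1.01+0.15$ and $0.99>\frac43\cdot0.5+0.15$.

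Exchanging corresponding rows of $A$ and $A'$ at random changes neither their joint law nor the column norms of the stack.
Lemma~\ref{lem:swap} therefore bounds the probability of each of the two alternatives by $\delta/32$.
Hence $\theta/2\le\delta/16$.
\end{proof}

\section{Tomography for parametrized quantum states}\label{sec:tomography}

\subsection*{Algorithm}

Algorithm~1 of Ref.~\cite{SEM} takes the support $S$ as input and proceeds as follows.
\begin{enumerate}
  \item Draw $x_1,\dots,x_M$ independently from $\mu$ and form $A$.
  \item For each $i$, run the tomographic procedure on $\rho(x_i)$ with tolerance $\epsilon/\sqrt6$ and failure probability $\delta/(2M)$, obtaining $\hat\rho_i$.
  \item Let $A_S^+$ be the pseudoinverse of the submatrix $A_S$ of columns in $S$. Return $\hat\rho_S(\cdot)=\sum_{k\in S}\hat\alpha_k\varphi_k(\cdot)$, where $\hat\alpha_k=\sum_i(A_S^+)_{ki}\,\hat\rho_i$.
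\end{enumerate}

\subsection*{Error analysis}

Once an observable is fixed, what remains is scalar least squares.
We split the error into the same three terms as Ref.~\cite{SEM}.

\begin{theorem}[Sample complexity bound; Theorem~12 of Ref.~\cite{SEM}]\label{thm:main}
Let $\rho(\cdot)$ be $\gamma_{\ell^1}$- and $\gamma_{\ell^2}$-sparse with respect to a set $S$ of size $s$, in an orthonormal system of $D$ functions bounded by $K$.
Let $\epsilon>0$, $0<\Delta\le1$ and $0<\delta<1$, and let $M$ be any integer with
\begin{align}
  M\ge\frac{sK^2}{\Delta^2}\Big(C_1\ln(300s)\ln(4D)+C_2\ln\frac2\delta\Big),
  \qquad C_1=103\,140,\quad C_2=2\,736.
\end{align}
The algorithm uses $M\,T(\epsilon/\sqrt6,\delta/(2M),n)$ copies in total.
With probability at least $1-\delta$, both
\begin{align}
  \tvert{\rho(\cdot)-\hat\rho_S(\cdot)}_{\calO,2}\le\gamma_{\ell^2}+\Delta\gamma_{\ell^1}+\epsilon
  \qquad\text{and}\qquad
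  \Delta_{3s}(A/\sqrt M)\le\frac12 .
\end{align}
\end{theorem}

\begin{proof}
The number of copies is read off from step~2.
With probability at least $1-\delta/4-\delta/2$, the conclusion of Lemma~\ref{lem:rip} holds and all $M$ tomography runs succeed.
We work on this event, which does not depend on an observable.
The block $G_{SS}$ then satisfies $G_{SS}\ge\mathbb{I}/2$.
Consequently, $A_S^+=G_{SS}^{-1}A_S^\dagger/M$, and this matrix has operator norm at most $\sqrt{2/M}$.

Fix $O\in\calO$ and put $c_k=\Tr[O\alpha_k]$, $\hat c_k=\Tr[O\hat\alpha_k]$ and $\eta_i=\Tr[O(\hat\rho_i-\rho(x_i))]$.
Then
\begin{align}
  \hat c_S=A_S^+(Ac+\eta)=c_S+G_{SS}^{-1}G_{S\bar S}\,c_{\bar S}+A_S^+\eta.
\end{align}
By $\calE$, each of the $s$ entries of $G_{S\bar S}\,c_{\bar S}$ has modulus at most $\Delta\gamma_{\ell^1}/(24\sqrt s)$.
Also, $\norm{\eta}_2\le\epsilon\sqrt{M/6}$.
Orthonormality now gives
\begin{align}
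  \norm{\Tr[O(\rho(\cdot)-\hat\rho_S(\cdot))]}_{L^2(\mu)}
  \le\norm{c_{\bar S}}_2+\norm{\hat c_S-c_S}_2
  \le\gamma_{\ell^2}+\frac{\Delta\gamma_{\ell^1}}{12}+\frac{\epsilon}{\sqrt3}.
\end{align}
Taking the supremum over $O$ completes the proof.
\end{proof}

The error bound used the RIP only through $G_{SS}\ge\mathbb{I}/2$ for the one given set $S$.
By Ref.~\cite[Theorem~12.12]{FR}, this inequality fails with probability at most $2s\exp(-3M/(32sK^2))$.
A reader who needs only the error bound can thus combine that fact with Lemma~\ref{lem:gram} and the proof above, and $M\ge2400\,sK^2\Delta^{-2}\ln(32D^2/\delta)$ is then enough.
The other lemmas are needed for the assertion about $\Delta_{3s}$, on which the support identification of Ref.~\cite{SEM} relies.

\section{Future directions}\label{sec:future}

Our constants were chosen for the distortion $1/2$ that appears in Theorem~\ref{thm:main}.
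It is natural to ask what dependence on a small distortion the mixture lemma can give if several scales $\tau$ are used for each level $t$.
Another question is whether a version of the lemma for density matrices would shorten restricted isometry proofs for low-rank tomography in the same way.

\section{Conclusions}\label{sec:conclusions}

We have proved the sample complexity bound of Ref.~\cite{SEM} with its printed constants and without importing a restricted isometry theorem.
The reconstruction error is controlled by least squares and an entrywise bound on the Gram matrix.
The restricted isometry property follows from one maximum likelihood problem: its first-order condition gives concentration at each scale, and the concavity of its rescaled value bounds the total information cost.

\end{document}
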